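# Rigidity and Identifiability for Non-linear Latent Hierarchical Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of latent causes is hardest to recover when its mechanisms are both non-linear and noisy. The Jacobian rank theory of Prashant et al. handles noise by assuming that any $k$ latent variables have a $k$-dimensional sufficient statistic in any set of measurements. We prove that, for smooth positive densities, this assumption leaves no room for non-linearity. Every connected model that satisfies their conditions and has at least two latent variables is linear Gaussian after a monotone change of each variable.

We then prove identifiability for a class of models that does not reduce to the linear case. It contains stochastic neural networks with unknown bounded activations and an unknown exponential family of noise at every node. The observed distribution determines the depth, the widths, the graph, every mechanism and the joint law of the latent variables. Pure children are not needed, and fully connected layers may differ in width by just one. The proof classifies the separable first-order differential equations satisfied by the observed density.

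## 1 Introduction

In linear models, the rank of a cross-covariance matrix reveals latent bottlenecks, and this suffices to recover many hierarchies (Silva et al., 2006; Huang et al., 2022). Kong et al. (2023) treat non-linear hierarchies whose latent variables are functions of the measurements. This excludes the usual situation in which each measurement has its own noise.

Prashant et al. (2025) allow such noise. They replace covariance rank by the rank of the Jacobian of $\mathbb E[y\mid x]$. Their theory requires two pure children per latent variable, together with their Condition 3(ii): the posterior of any $k$ latent variables depends on any set of measurements through $k$ numbers. They regard the pure children as still necessary, and suggest that the second requirement may be dispensable.

This leaves two questions. Which non-linear models does the theory cover? And what can identify a noisy hierarchy when its rank constraints fail? Our contributions are as follows.

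1. **Rigidity.** Apart from components with a single latent variable, the smooth positive models covered by the theory are linear Gaussian models written in other coordinates (Theorem 1). On them, the Jacobian rank equals the covariance rank of the normal scores. Without the sufficiency assumption, the rank bound is false.

2. **Identifiability.** We introduce *conservation laws* of a density and classify them (Theorem 2). They identify the entire model, up to relabeling and affine rescaling of the latent variables (Theorem 3). The noise families and the measurement scales are unknown, and the theorem holds at every parameter value that meets its explicit conditions.

3. **One spare child.** For stochastic networks, the structural requirement is that every set of $k$ latent variables in a layer has at least $k+1$ children. Thus $n$ measurements can identify $n(n-1)/2$ latent variables in $n-1$ layers. Two pure children allow fewer than $n$ latent variables, in at most $\log_2 n$ layers.

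## 2 Related Work

**Causal Discovery for Latent Hierarchical Models:** Anandkumar et al. (2013) replace pure children by graph expansion in linear models. Xie et al. (2020) use linear combinations of measurements in which the latent parents cancel. Conservation laws apply a similar cancellation to the score. Li et al. (2026) obtain rank constraints on the cross-Hessian of the log-density when conditional scores are affine in the separating variables; Appendix B discusses this assumption. Lee and Gu (2025) and Feldman and Gu (2026) identify deep models with binary latent layers. Our networks have continuous layers, and belong to the deep exponential families of Ranganath et al. (2015). We know of no earlier identifiability theorem for such networks when the families themselves are unknown.

**Sufficiency and Exact Inference:** Lemma 2 is a version of the Darmois–Koopman–Pitman theorem for non-identical observations (Barankin and Maitra, 1963). Conditional Laplace transforms of the form (8) occur in finite-dimensional filtering (Runggaldier and Spizzichino, 2001) and in compound autoregressive models (Darolles et al., 2006; Lu and Sun, 2025). Those settings admit non-Gaussian solutions. We exclude them using the classification of Morris (1982) and the freedom to omit a measurement.

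**Causal Representation Learning:** Zheng et al. (2025), building on Hu and Schennach (2008), treat one noisy layer using three conditionally independent blocks and two injective operators. They separate the latent coordinates by sparsity or by distribution changes. We use one distribution, dense weights and as few as $k+1$ scalar children for $k$ parents. Lyu and Fu (2022) use the null space of a mixing matrix to remove unknown distortions from noiseless mixtures. Reading coordinate axes from a box-shaped support, as in our last step, is a known device (Cruces, 2010; Ahuja et al., 2023). The new step is to identify the unknown noise that hides the support.

## 3 Non-linear Latent Hierarchical Causal Models

The variables are scalar and form nonempty layers $\mathbb Z^0,\dots,\mathbb Z^L$. The layer $\mathbb Z^0=\mathbb X$ is measured and the others are latent. Every edge of the graph $\mathcal G$ goes from some $\mathbb Z^{l+1}$ to $\mathbb Z^l$. Roots may occur in any layer. The joint density is $\prod_v p(v\mid \mathrm{Pa}(v))$.

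We assume throughout that:

- each variable ranges over an open interval;
- the joint density and its marginals, defined pointwise by integration, are positive and smooth;
- each mechanism $p(v\mid\mathrm{Pa}(v))$ depends on each of its parents.

A *reparametrization* of a variable is a diffeomorphism of its interval onto another interval. A child with exactly one parent is *pure*.

**Condition 1 (Pure Children).** Every latent variable has at least two pure children.

**Definition 1.** A set of variables $A$ is *reducible* for a set $B$ if $p(v_B\mid v_A)$ depends on $v_A$ only through a continuous function with values in $\mathbb R^{|B|}$.

**Condition 2 (Global Sufficiency).** Every measured set is reducible for every latent set.

Layering and Condition 1 are the structural assumptions of Prashant et al. Condition 2 is their Condition 3(ii), with differentiability weakened to continuity. Our identifiability theorem uses a different condition.

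**Definition 2.** Let $z$ be the vector of variables in the layer above $v$. We call $v$ an *exponential unit* if
$$p(v\mid z)=h_v(v)\exp\{s_v(v)\,\eta_v(z)-K_v(\eta_v(z))\},\tag{1}$$
where $s_v'$ never vanishes, $\eta_v$ is non-constant, and $K_v$ is the log-normalizer. It is an *index unit* if one can take $\eta_v(z)=w_v\cdot z$. The matrix $W^l$ has one row $w_v$ for each index unit in $\mathbb Z^l$.

An intercept in $\eta_v$ can be absorbed into $h_v$. The basic example of an index unit is the noisy neuron
$$v=\sigma_v(w_v\cdot z+\beta_v+\varepsilon_v),\tag{2}$$
with $\varepsilon_v$ Gaussian and $\sigma_v$ any reparametrization of $\mathbb R$. Gamma variables whose rate is affine in $z$ are another example.

**Condition 3 (One Spare Child).**

(i) The latent intervals are bounded. Each $p(v\mid z)$ and its derivatives in $v$ extend, jointly continuously, to $z$ in the closed box, and $p(v\mid z)$ stays positive there.

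(ii) For $l<L$, the matrix $W^l$ has rank $|\mathbb Z^{l+1}|$, and keeps this rank when any one row is deleted.

(iii) In each layer, the functions $\eta_v$ of those exponential units that are not index units are linearly independent modulo affine functions.

Part (iii) is vacuous if every exponential unit is an index unit. Roots and non-exponential units are subject only to (i). We do not assume it is known which variables are index units, and all the functions $h_v,s_v$ are unknown.

## 4 Identifiability Theory

### 4.1 Global Sufficiency Forces Linearity

**Theorem 1.** *Let $\mathcal G$ be connected, have at least two latent variables and satisfy Condition 1. Suppose that measured variables with a common ancestor are dependent. Then Condition 2 holds if and only if the model becomes linear Gaussian after a reparametrization of each variable.*

The dependence assumption follows from the faithfulness condition of Prashant et al. For a disconnected graph, the theorem applies to each component with at least two latent variables.

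**Corollary 1.** *Under these assumptions and Condition 2, let $\Sigma$ be the covariance matrix of the measured variables after each has been monotonically transformed to be standard normal. For disjoint measured sets $A,B$ whose conditional means exist everywhere,*
$$\operatorname{rank}\ \partial\,\mathbb E[x_B\mid x_A]/\partial x_A=\operatorname{rank}\Sigma_{BA}.$$

### 4.2 Conservation Laws Identify the Model

**Intuition:** Let $p$ be the density of the measured variables. For a measured index unit, differentiating (1) gives Tweedie's formula
$$\frac{\partial_i\log p(x)-h_i'(x_i)/h_i(x_i)}{s_i'(x_i)}=w_i\cdot\mathbb E[z\mid x].\tag{3}$$
A linear relation among the $w_i$ cancels the right-hand sides. What remains is a differential equation for $p$ whose coefficients encode the noise families. The difficulty is to show that $p$ satisfies no other equation of this form.

**Definition 3.** A *conservation law* of $p$ is a family of smooth univariate functions $(a_i,b_i)$ such that
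$$\sum_i\big[a_i(x_i)\,\partial_i\log p(x)-b_i(x_i)\big]=0\quad\text{for all }x.\tag{4}$$
The law is *active* at $i$ if the $i$th bracket is a non-constant function of $x$.

The following lemma is the main step.

**Lemma 1.** *Let $\nu$ be a nonzero finite measure on $\mathbb R^m$ with compact support and atomless coordinate marginals. Suppose $c\cdot y=0$ on its support, for a vector $c$ with no zero entry. Put $M(t)=\int e^{t\cdot y}\,d\nu(y)$. Let $U$ be bounded and measurable, and let $A_i,B_i$ be smooth univariate functions such that*
$$\sum_i\big[A_i(t_i)\,\partial_iM(t)-B_i(t_i)M(t)\big]+\int e^{t\cdot y}U(y)\,d\nu(y)=0\tag{5}$$
*on an open box. Then all $A_i,B_i$ are constant there, and $\sum_i(A_iy_i-B_i)+U(y)=0$ for $\nu$-almost every $y$.*

**Theorem 2.** *Assume Condition 3 and $L\ge1$. Let $S$ be the set of measured index units, and let $W=W^0$. Every conservation law satisfies*
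$$a_i=\gamma_i/s_i',\qquad b_i=a_ih_i'/h_i+\beta_i\qquad(i\in S)\tag{6}$$
*for some $\gamma\in\ker W^\top$ and constants $\beta_i$. It is active exactly at those $i\in S$ with $\gamma_i\ne0$. Conversely, each $\gamma\in\ker W^\top$ gives a law, with $\beta=0$ and with $a_i=b_i=0$ outside $S$.*

**Theorem 3.** *Suppose two models satisfy Condition 3 and give the same distribution to $\mathbb X$. Then they have the same depth and the same widths. After a relabeling within each latent layer and an affine change of each latent variable, they have the same graph, the same mechanisms and the same joint distribution of all variables.*

The rank requirement has a graphical form.

**Corollary 2.** *Suppose all non-root variables are index units and Condition 3(i) holds. Then Condition 3 holds for almost every choice of edge weights if and only if*
$$|\mathrm{Ch}(B)|\ge|B|+1$$
*for every nonempty set $B$ within a latent layer. Under Condition 1, it holds for all nonzero edge weights.*

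The form (1) can also be derived from sufficiency, provided that sufficiency is imposed only between consecutive layers.

**Corollary 3.** *Assume Conditions 1 and 3(i). Suppose each latent variable $z$ has two pure children $v$ for which $\partial_v\partial_z\log p(v\mid z)$ never vanishes. If $\mathbb Z^l$ is reducible for $\mathbb Z^{l+1}$ for every $l<L$, then Condition 3 holds after a reparametrization of each latent variable. Models in this class are therefore identifiable up to relabeling and reparametrization.*

**Discussion:** Theorem 1 and Corollary 3 show that the scope of the sufficiency assumption is decisive. Imposed on all sets, it forces a Gaussian model. Imposed between consecutive layers, it permits non-linear models and identifies them without a faithfulness assumption. Since Theorem 3 recovers the mechanisms, it also determines the effects of interventions on latent variables.

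## 5 Differentiable Causal Discovery Approach

The conservation laws are exactly the zeros of
$$\mathcal L(a,b)=\mathbb E\Big[\Big(\sum_i\big[a_i(x_i)\,\partial_i\log p(x)-b_i(x_i)\big]\Big)^2\Big].$$
This is a convex quadratic functional of univariate functions. It involves no adjacency mask and no search over subsets. The proof of Theorem 3 justifies the following population procedure.

1. Find the null space of $\mathcal L$. If no law is active anywhere, stop: the current layer is the top one.
2. Choose a law with the largest active set, which is $S$. For $i\in S$, put $s_i=\int 1/a_i$ and $\log h_i=\int b_i/a_i$.
3. Divide $p$ by $\prod_{i\in S}h_i$, invert the Laplace transform in the variables $s_i(x_i)$, and multiply by $\exp\sum_iK_i(y_i)$. This gives the joint law of the natural parameters $y$ and the variables outside $S$.
4. The support of $y$ is a parallelepiped. Its dimension is the next width, and its edge directions are the columns of the weight matrix, up to scale. Pass to the corresponding coordinates and repeat on the new layer.

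## 6 Examples

**The rank bound needs sufficiency.** Let $z$ be uniform on $(0,1)$. Put $x=(z,z^2)+\varepsilon$ and $y=(z,z^2)+\varepsilon'$, with independent standard Gaussian noise. One latent variable separates $x$ from $y$. Yet the Jacobian of $\mathbb E[y\mid x]$ equals $\mathrm{Cov}((z,z^2)\mid x)$, which has rank two everywhere.

**One latent variable is an exception to rigidity.** A single latent variable with any density, all of whose children are index units, satisfies Condition 2. The statistic is $\sum_{i\in A}w_is_i(x_i)$.

**A dense pyramid.** Take widths $n,n-1,\dots,1$ and mechanisms (2). Let the latent activations be bounded, for example $\tanh$, and the measured activations arbitrary. If all maximal minors of each weight matrix are nonzero, Theorem 3 identifies all $n(n-1)/2$ latent variables. All weights may be nonzero, in which case only the root has pure children.

## 7 Conclusion

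Global sufficiency confines the Jacobian rank theory to transformed Gaussian models. Conservation laws identify a class of non-linear noisy hierarchies in full, with one spare child in place of two pure children.

The results concern population distributions, and we prove no finite-sample rate. Theorem 3 requires layering, bounded latent variables and enough index units. Our positivity assumption excludes noise whose support moves with the parents, such as the uniform noise in the experiments of Prashant et al., so Theorem 1 does not bear on their empirical findings.

## A Proofs

### A.1 Lemmas for Theorem 1

We call $u\mapsto\partial_{x_i}\log p(x\mid u)$ the *score* of $x_i$ at $x$.

**Lemma 2.** *Let $x$ be reducible for $u=(u_1,\dots,u_k)$.*

*(a) At each $x$, the scores span at most $k$ dimensions modulo constants.*

*(b) Suppose the $x_i$ are independent given $u$. Suppose also that for each $j$, two of the densities $p(x_i\mid u)$ depend on $u_j$ and on no other coordinate. Then there are non-constant smooth functions $t_j=T_j(u_j)$ such that, for all $i$,*
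$$p(x_i\mid u)=h_i(x_i)\exp\{g_i(x_i)\cdot t-K_i(t)\}.\tag{7}$$
*The coordinate $g_{ij}$ is non-constant exactly when $p(x_i\mid u)$ depends on $u_j$.*

*Proof.* (a) Suppose $k+1$ scores are independent modulo constants. Then there are points $u^0,\dots,u^{k+1}$ such that
$$x\mapsto\big(\log p(u^r\mid x)-\log p(u^0\mid x)\big)_{r=1}^{k+1}$$
has an invertible Jacobian in the corresponding coordinates. This map is injective on a small $(k+1)$-dimensional ball. It factors through a continuous map to $\mathbb R^k$, which must also be injective there. This contradicts invariance of domain.

(b) Call the two variables attached to $u_j$ its first and second indicators. Fix the first at a value where its score $T_j(u_j)$ is non-constant. The $T_j$ are independent modulo constants. By (a), the score of every other variable, at every value, lies in $\mathrm{span}(1,T_1,\dots,T_k)$. At some value, the score of the second indicator of $u_j$ is a nonzero multiple of $T_j$ plus a constant. Exchanging the two sets of indicators shows that the scores of the first ones also lie in this span. Integration in $x_i$ gives (7). The last assertion follows from the form of the score and from normalization. ∎

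**Lemma 3.** *Let $x$ have a positive continuous density on an open interval, and let $g,g_1,g_2$ be smooth and non-constant.*

*(a) If $g(x)$ has a bounded density, then $g'$ never vanishes. In particular, if $g(x)$ is normal, then $g$ is a diffeomorphism onto $\mathbb R$.*

*(b) Suppose $K(\theta)=\log\mathbb E\,e^{\theta_1g_1(x)+\theta_2g_2(x)}$ is finite near $0$, and $\partial_1\partial_2K$ equals a constant $\rho$ there. Then $\rho\neq0$, the variable $g_1(x)$ is normal, and $g_2$ is an affine function of $g_1$.*

*Proof.* (a) If $g'(x_0)=0$, then $\mathbb P(|g(x)-g(x_0)|\le\delta)$ is at least a positive multiple of $\sqrt\delta$ for small $\delta$. This contradicts boundedness.

(b) By analytic continuation, the joint and marginal characteristic functions satisfy
$$\varphi(\xi_1,\xi_2)=\varphi_1(\xi_1)\varphi_2(\xi_2)e^{-\rho\xi_1\xi_2}.$$
If $\rho=0$, then $g_1(x)$ and $g_2(x)$ are independent. Each law has a nonzero absolutely continuous part, so their product has one too. This is impossible, because the pair lies on a smooth curve.

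Fix a small $\xi_2\ne0$ with $\varphi_2(\xi_2)\neq0$. The bound $|\varphi|\le1$, used at $\pm\xi_2$, shows that $\varphi_1$ decays exponentially. So $g_1(x)$ has a bounded real-analytic density $f$ on $\mathbb R$. By (a) and analyticity, $g_1$ is a diffeomorphism onto $\mathbb R$. Hence $f>0$ and $g_2=\psi(g_1)$ for some $\psi$.

Tilting by $e^{\theta g_2}$ translates the law of $g_1(x)$ by $\rho\theta$. Therefore
$$\theta\psi(y)-K(0,\theta)=\log f(y-\rho\theta)-\log f(y).$$
Two derivatives at $\theta=0$ show that $(\log f)''$ is constant. One derivative then shows that $\psi$ is affine. ∎

We also use the theorem of Morris (1982). Suppose the variance function $V$ of a natural exponential family on $\mathbb R$ is a polynomial of degree at most two. Then, up to an affine change of variable, the family is one of the following:

- Poisson, binomial or negative binomial, which are discrete;
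- gamma, supported on a half-line with endpoint $m_0$, with $V(m)=(m-m_0)^2/\alpha$;
- normal, with constant $V$;
- generalized hyperbolic secant, supported on $\mathbb R$, with $\deg V=2$.

### A.2 Proof of Theorem 1

Reducibility is invariant under reparametrization. In a linear Gaussian model it holds with the conditional mean as the statistic. We prove the converse.

Let $z=(z_1,\dots,z_k)$ be the first latent layer. The assumptions give $k\ge2$. Lemma 2(b) gives (7) with $t_j=T_j(z_j)$. Let $R_j$ be the range of $T_j$, which is a non-degenerate interval. For a pure child $x_a$ of $z_j$, write the exponent in (7) as $s_a(x_a)t_j-K_a(t_j)$. The function $K_a$ is strictly convex.

Let $C$ be empty or consist of one impure measured variable. Fix a value $x_C$, and let $\nu_C$ be the law of $z$ given $x_C$. Call $j$ *linked under* $\nu_C$ if $t_j$ is not independent of $t_{-j}$ under this law.

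**Step 1: a functional equation.** For each $j$, choose a nonempty set $A_j$ of pure children of $z_j$. Put $\kappa_j=\sum_{a\in A_j}K_a$, and let $u_j$ range over the interior of the set of values of $\sum_{a\in A_j}s_a(x_a)$. The function
$$\Lambda(u)=\log\int\exp\Big\{u\cdot t-\sum_j\kappa_j(t_j)\Big\}\,d\nu_C$$
is finite, hence analytic, on this open box.

Fix $j$ and let $A=C\cup\bigcup_{i\ne j}A_i$. A pure child of $z_j$ is independent of $x_A$ given $z_j$. Apply Lemma 2(a) to this child together with $x_A$, and to the single latent variable $z_j$. It shows that all scores of $p(x_A\mid z_j)$ lie in $\mathrm{span}(1,t_j)$. Integrating in $x_A$ gives
$$\mathbb E_{\nu_C}\Big[\exp\Big\{u_{-j}\cdot t_{-j}-\sum_{i\ne j}\kappa_i(t_i)\Big\}\,\Big|\,z_j\Big]=q_j(z_j)\,e^{B_j(u_{-j})t_j+d_j(u_{-j})}.\tag{8}$$
Comparing two values of $t_j$ shows that $B_j$ and $d_j$ are analytic. None of $q_j,B_j,d_j$ depends on $A_j$. Integrating over $z_j$, we obtain
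$$\Lambda(u)=F_j\big(u_j+B_j(u_{-j})\big)+d_j(u_{-j}),\qquad F_j(\theta)=\log\int e^{\theta t_j-\kappa_j(t_j)}q_j\,d\nu_C.\tag{9}$$
The function $F_j$ generates a natural exponential family with support $\overline{R_j}$.

**Step 2: if $j$ is linked, then $F_j$ is quadratic and $B_j$ is affine.** The function $B_j$ is non-constant, since otherwise (9) would make $t_j$ independent of $t_{-j}$. Choose $i\ne j$ and a segment in the direction $v=u_i$ on which $\partial_iB_j\ne0$. Write $B(v),d(v)$ for the restrictions of $B_j,d_j$, and put $P=B''/B'$ and $Q=d''/B'$.

Let $V$ be the variance function, so that $F_j''=V(F_j')$, and put $m=F_j'(u_j+B(v))$. By (9),
$$\frac{\partial_i^2\Lambda}{\partial_i\partial_j\Lambda}=B'+\frac{Pm+Q}{V(m)}.$$
Equation (9) for the index $i$ gives $\partial_i\partial_j\Lambda=(\partial_jB_i)\,\partial_i^2\Lambda$. So the ratio does not depend on $v$. Differentiating it, with $\partial_vm=V(m)B'$, gives
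$$(B''m+d'')V'(m)-2B''V(m)=P'm+Q'.\tag{10}$$
For fixed $v$, this holds for an open interval of $m$. Two derivatives in $m$ give $(B''m+d'')V'''(m)=0$.

By (8), $B''t_j+d''$ is the variance of $t_i$ under a tilt of its conditional law given $z_j$. It is therefore positive for all $t_j\in R_j$, and in particular at $t_j=m$. Hence $V'''=0$, throughout the mean domain by analyticity. Morris's theorem applies for every choice of $A_j$. The support is an interval, so the family is not discrete.

Suppose the support is a half-line with endpoint $m_0$. For two pure children $a,b$ of $z_j$, the choices $A_j=\{b\}$ and $A_j=\{a,b\}$ then give gamma families, with shapes $\alpha$ and $\tilde\alpha$. If $\alpha=\tilde\alpha$, the families coincide and $K_a$ is affine, which contradicts strict convexity.

So $\alpha\neq\tilde\alpha$. The two variance functions are distinct multiples of $(m-m_0)^2$, and both solve (10) with the same coefficients. Both sides of (10) must therefore vanish as polynomials in $m$. This gives $d''=-m_0B''$ and $P'=0$. The conditional variance is now $(t_j-m_0)B''(v)$, where $B''=PB'$. Since it is positive, $P\ne0$ and the variance is a positive multiple of $e^{Pv}$. A log-Laplace transform with this second derivative belongs to an affine image of a Poisson law. But the conditional support of $t_i$ is an interval, a contradiction.

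Thus $R_j=\mathbb R$. The logarithm of (8) is convex in $u_{-j}$ for every real $t_j$, so $B_j$ is affine. Equation (10) becomes $d''V'=Q'$, so $\deg V\le1$. The family is therefore normal, as claimed.

This has two consequences. By Lemma 3(a), $T_j$ is a diffeomorphism onto $\mathbb R$. Also, comparing the normal families for $A_j=\{b\}$ and $A_j=\{a,b\}$ shows that $K_a$ is quadratic for every pure child $a$ of $z_j$. So $s_a(x_a)$ is linear Gaussian given $t_j$, and $s_a$ is a diffeomorphism onto $\mathbb R$.

**Step 3: every $j$ is linked under some $\nu_C$.** If $z_j$ has a parent, that parent has another child $z_i$. Pure children of $z_i$ and $z_j$ are dependent by assumption. Their mechanisms depend only on $t_i$ and $t_j$, so $j$ is linked under $\nu_\emptyset$.

Otherwise, connectedness gives a child $x_c$ of $z_j$ with a second parent $z_i$. We have
$$d\nu_{\{c\}}/d\nu_\emptyset\ \propto\ \exp\{g_c(x_c)\cdot t-K_c(t)\}.\tag{11}$$
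If $j$ were linked under neither law, this ratio would factor into a function of $t_j$ and a function of $t_{-j}$. Then $\partial_i\partial_jK_c=0$ in the interior of $\prod_rR_r$. This contradicts Lemma 3(b), applied to $g_{ci},g_{cj}$ under the law of $x_c$ given an interior value of $t$.

**Step 4: the first layer.** We may now use $t\in\mathbb R^k$ as coordinates. Fix $C$. By (9) and Step 2, $\partial_j\Lambda$ is affine for each linked $j$. Each unlinked coordinate is independent of all the others, and every $\kappa_j$ is quadratic. Hence the log-density of $\nu_C$ is a quadratic polynomial plus a sum of univariate functions of the unlinked coordinates.

By (11), the derivatives $\partial_i\partial_jK_c$ with $i\ne j$ are constant for every impure $x_c$. Lemma 3 shows that a non-constant coordinate of $g_c$ is a diffeomorphism, is normal given $t=0$, and determines the other coordinates affinely. In this coordinate, $x_c$ is linear Gaussian given $t$, and $K_c$ is quadratic.

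The log-densities of the various $\nu_C$ therefore differ by quadratics. By Step 3, $\partial_j\log p(t)$ is affine for every $j$. So $t$ is normal, and $\mathbb Z^0\cup\mathbb Z^1$ is jointly normal in the new coordinates.

**Step 5: higher layers.** Suppose that layers $0,\dots,l$ are jointly normal, where $1\le l<L$. Let $w\in\mathbb Z^{l+1}$ have pure children $v,\tilde v$. Follow chains of pure children from them down to measured variables $x,\tilde x$. These are independent given $w$, and they are dependent by assumption. Moreover, $x$ is a non-constant affine function of $v$ plus Gaussian noise independent of $(v,w)$.

Lemma 2(b) with $k=1$ gives $p(x\mid w)\propto h(x)e^{s(x)T(w)}$, and likewise for $\tilde x$. Thus
$$p(x,\tilde x)=h(x)\tilde h(\tilde x)\exp F\big(s(x)+\tilde s(\tilde x)\big)$$
for a log-Laplace transform $F$. Since the pair is normal and dependent, $F(s(x)+\tilde s(\tilde x))$ equals $\rho x\tilde x$ plus univariate terms, with $\rho\ne0$.

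It follows that $s$ and $\tilde s$ are injective, so their ranges are open. Differentiation gives $s'\tilde s'F''=\rho$. The inverses $\phi,\tilde\phi$ of $s,\tilde s$ are therefore smooth and satisfy
$$F''(u+\tilde u)=\rho\,\phi'(u)\tilde\phi'(\tilde u).$$
Hence $\phi''/\phi'$ and $\tilde\phi''/\tilde\phi'$ equal a common constant. This constant is zero, because $\phi$ maps onto $\mathbb R$ and an exponential plus a constant does not. So $s,\tilde s$ are affine, and $F$ and $\log h$ are quadratic.

Consequently $x$ given $w$ is normal with constant variance. Dividing characteristic functions gives $v=\mu_w(w)+N_w$, where $\mu_w$ is smooth and non-constant, and $N_w$ is normal and independent of $w$.

Choose one such child $v$ for each $w$. By the Markov property, the $N_w$ are mutually independent, and independent of $\mathbb Z^{l+1}$ and the unchosen members of $\mathbb Z^l$. Since $\mathbb Z^l$ is normal, another division of characteristic functions shows that the $\mu_w(w)$ and the unchosen members are jointly normal. Adding back the $N_w$ and the lower layers preserves normality. Each $\mu_w$ is a diffeomorphism by Lemma 3(a).

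By induction, all variables are jointly normal after reparametrization. Their mechanisms are therefore linear Gaussian. ∎

### A.3 Proof of Corollary 1

Write $x_j=f_j(\bar x_j)$, where $\bar x\sim\mathcal N(0,\Sigma)$. Then $\mathbb E[x_j\mid x_A]=\psi_j(\Sigma_{jA}\Sigma_{AA}^{-1}\bar x_A)$, where $\psi_j(m)=\mathbb Ef_j(m+\sigma_jN)$, the variable $N$ is standard normal, and $\sigma_j>0$. If $\Sigma_{jA}=0$, the $j$th row of the Jacobian vanishes. Otherwise $\psi_j$ is finite on $\mathbb R$, and
$$\psi_j'(m)=\sigma_j^{-1}\mathbb E[Nf_j(m+\sigma_jN)]\ne0$$
by strict monotonicity of $f_j$. So the Jacobian is $\Sigma_{BA}\Sigma_{AA}^{-1}$ multiplied on both sides by invertible diagonal matrices. ∎

### A.4 Proof of Lemma 1

We allow complex coefficients. For a fixed $i$, let $m_-<m_+$ be the extreme values of $y_i$ on the support of $\nu$. Let $\mathbb E_\tau$ denote expectation under the probability measure proportional to $e^{\tau y_i}\nu$. As $\tau\to\pm\infty$, the variable $y_i$ concentrates at $m_\pm$. Since $y$ is bounded,
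$$\mathbb E_\tau y_i\to m_\pm,\qquad \tfrac{d}{d\tau}\mathbb E_\tau y_j=\mathrm{Cov}_\tau(y_i,y_j)\to0\quad\text{for all }j.\tag{12}$$

**Step 1: the lemma holds if all $A_j,B_j$ are affine.** In this case (5) extends analytically to $\mathbb R^m$. Put $t=\tau e_i$ and divide by $\tau M(t)$. This gives
$$A_i'\,\mathbb E_\tau y_i-B_i'=O(1/|\tau|).$$
By (12), $A_i'm_+=B_i'=A_i'm_-$, so $A_i'=B_i'=0$. The last assertion of the lemma follows from uniqueness of the Laplace transform.

**Step 2: there are no exponential solutions.** Suppose $U=0$, $A_j=\alpha_je^{\lambda_jt_j}$ and $B_j=\beta_je^{\lambda_jt_j}$, with every $\lambda_j\ne0$. We show that $\alpha_i=\beta_i=0$ for each $i$.

Again (5) extends to $\mathbb R^m$. At $t=\tau e_i$ it reads $e^{\lambda_i\tau}f(\tau)=r(\tau)$, where
$$f(\tau)=\alpha_i\mathbb E_\tau y_i-\beta_i,\qquad r(\tau)=-\sum_{j\ne i}(\alpha_j\mathbb E_\tau y_j-\beta_j).$$
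The function $r$ is bounded, and $f',r'\to0$ at both ends by (12).

If $\operatorname{Re}\lambda_i=0$, then $\lambda_if+f'=e^{-\lambda_i\tau}r'\to0$. So $f\to0$ at both ends, which gives $\alpha_i=\beta_i=0$.

If $\operatorname{Re}\lambda_i>0$, then $f$ decays exponentially at $+\infty$, so $\beta_i=\alpha_im_+$. Suppose $\alpha_i\ne0$. Then
$$m_+-\mathbb E_\tau y_i=-\frac d{d\tau}\log\int e^{\tau(y_i-m_+)}d\nu$$
is integrable on $(0,\infty)$. The integral inside the logarithm thus has a positive limit. That limit is $\nu\{y_i=m_+\}=0$, a contradiction. The case $\operatorname{Re}\lambda_i<0$ is symmetric.

**Step 3: the solution space is finite-dimensional.** Let $\mathfrak g$ be the complex vector space of operators $\xi=\sum_jA_j(t_j)\partial_j-\sum_jB_j(t_j)$ with $\xi M=0$ on the box. Put $\ell=\log M$, and denote its derivatives by subscripts.

For $\xi\in\mathfrak g$ we have $\sum_rA_r\ell_r=\sum_rB_r$. Applying $\partial_i\partial_j$ with $j\ne i$ gives
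$$(A_i'+A_j')\ell_{ij}+\sum_rA_r\ell_{ijr}=0.$$
Multiply by $c_j$ and sum over $j\neq i$. Since $\sum_jc_j\ell_j=0$, we obtain
$$c_i\ell_{ii}A_i'+c_i\sum_rA_r\ell_{iir}=\sum_{j\ne i}c_j\ell_{ij}A_j'.$$

Fix a point $t^0$, and suppose that $A_j(t_j^0)=A_j'(t_j^0)=0$ for all $j$. On the line through $t^0$ in direction $e_i$, the equation becomes $\ell_{ii}A_i'+\ell_{iii}A_i=0$. Here $\ell_{ii}>0$, because it is a variance of $y_i$. So $A_i\equiv0$ for each $i$, and $\xi=0$. Hence $\dim\mathfrak g\le2m$.

**Step 4: conclusion.** The operator $c\cdot\nabla$ annihilates $M$. Therefore
$$D\xi:=[c\cdot\nabla,\xi]=\sum_jc_jA_j'\partial_j-\sum_jc_jB_j'$$
maps $\mathfrak g$ to itself.

Suppose $D\xi=\lambda\xi$ with $\lambda\ne0$. Then $c_jA_j'=\lambda A_j$. Also, each $c_jB_j'-\lambda B_j$ is constant, and these constants sum to zero. So $\xi$ has the form in Step 2 with $\lambda_j=\lambda/c_j$, and $\xi=0$. Thus $D$ has no nonzero eigenvalue on $\mathfrak g$, and is nilpotent.

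If $\xi\in\mathfrak g$ and $D\xi$ has constant coefficients, then $\xi$ has affine coefficients, which are constant by Step 1. Descending from $D^N\xi=0$, we find that every element of $\mathfrak g$ has constant coefficients.

Finally, let $\xi$ be the operator in (5), with $U$ arbitrary. The operator $c\cdot\nabla$ also annihilates the integral in (5), so $D\xi\in\mathfrak g$. Hence $\xi$ has affine coefficients, and Step 1 finishes the proof. ∎

### A.5 Proof of Theorem 2

The converse assertion follows from (3). We prove the direct one.

By Condition 3(ii), every row of $W$ is a combination of the others. So no coordinate vanishes identically on $\ker W^\top$, and this kernel contains a vector $c$ with no zero entry.

Let $R=\mathbb X\setminus S$ and fix $x_R$. Let $\nu$ be the image under $y=Wz$ of the measure
$$\exp\Big\{-\sum_{i\in S}K_i(w_i\cdot z)\Big\}\prod_{r\in R}p(x_r\mid z)\;p(z)\,dz.$$
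By Condition 3(i), $\nu$ is finite and compactly supported. Its coordinates are atomless because $w_i\ne0$, and $c\cdot y=0$ on its support. In the coordinates $t_i=s_i(x_i)$,
$$p(x)=M(t)\prod_{i\in S}h_i(x_i).\tag{13}$$

Condition 3(i) permits differentiation under the integral. A conservation law therefore becomes (5), with
$$A_i=a_is_i',\qquad B_i=b_i-a_ih_i'/h_i,\qquad U(Wz)=\sum_{r\in R}\zeta_r(x_r,z),$$
where $\zeta_r=a_r(x_r)\,\partial_r\log p(x_r\mid z)-b_r(x_r)$. The function $U$ is well defined because $W$ is injective, and it is continuous on the support.

Lemma 1 shows that $A_i=\gamma_i$ and $B_i=\beta_i$ are constants, which is (6). Since $x_R$ was arbitrary, it also gives
$$\gamma\cdot Wz-\sum_{i\in S}\beta_i+\sum_{r\in R}\zeta_r(x_r,z)=0\quad\text{for all }z,\ x_R.\tag{14}$$

Varying one $x_r$ shows that $\zeta_r$ depends only on $z$. If $\zeta_r$ is non-constant, then $a_r$ has no zero and
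$$\partial_r\log p(x_r\mid z)=\frac{\zeta_r(z)+b_r(x_r)}{a_r(x_r)}.$$
So $x_r$ is an exponential unit with natural parameter $\zeta_r$, and it is not an index unit. By (14), the sum of all non-constant $\zeta_r$ is affine. Condition 3(iii) then implies that there are none. Hence $\gamma\cdot Wz$ is constant, and $W^\top\gamma=0$.

For $r\in R$, the bracket in (4) equals $\mathbb E[\zeta_r\mid x]$, which is constant. For $i\in S$, it equals $\gamma_i\partial_i\log M-\beta_i$. Since $\partial_i^2\log M>0$, this is non-constant exactly when $\gamma_i\ne0$. ∎

### A.6 Proof of Theorem 3

Mark the second model by tildes, and use induction on $L$.

If $L=0$, the measured variables are independent. The $i$th bracket in (4) then depends only on $x_i$, so every bracket is constant. By Theorem 2, a model with a latent layer has an active law. Hence $L=0$ if and only if $\tilde L=0$, and in that case there is nothing more to prove.

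Let $L,\tilde L\ge1$. By Theorem 2 and the vector $c$ found above, $S$ is the set of coordinates at which some law is active. So $S=\tilde S$.

Take a law of the second model with $\tilde\beta=0$ and with no $\tilde\gamma_i$ equal to zero. It is active throughout $S$. Comparing the two forms of (6) gives
$$\tilde s_i=\lambda_is_i+\text{const},\qquad \tilde h_i\propto h_ie^{\kappa_is_i},$$
for constants $\lambda_i\ne0$ and $\kappa_i$. The two models thus use the same exponential family for $x_i$. In the parametrization of the first model, their natural parameters are $y_i=w_i\cdot z$ and $\tilde y_i=\lambda_i\tilde w_i\cdot\tilde z+\kappa_i$.

Apply uniqueness of the Laplace transform to (13) for each $x_R$, and multiply the resulting measures by $\exp\sum_iK_i(y_i)$. This shows that $(y,x_R)$ and $(\tilde y,x_R)$ have the same law. The conditional law of $x_S$ is common to both models, so $(y,x)$ and $(\tilde y,x)$ have the same law.

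The maps $z\mapsto y$ and $\tilde z\mapsto\tilde y$ are affine and injective. Each carries a closed box onto the common support. Therefore the widths agree, and there is an affine bijection $\phi$ between the boxes such that $(\phi(\tilde z),x)$ has the law of $(z,x)$. An affine bijection between bounded boxes carries pairs of parallel facets to pairs of parallel facets. So $\phi$ is a permutation followed by an affine change of each coordinate.

Apply $\phi$ to the first latent layer of the second model, which preserves Condition 3. Delete $\mathbb X$ from both models and regard $\mathbb Z^1$ as measured. The induction hypothesis matches the remaining layers. The layers form a Markov chain, so the full joint laws agree. These laws determine the mechanisms. The mechanisms determine the graph, because each depends on exactly its parents. ∎

### A.7 Proof of Corollary 2

Condition 3(iii) is vacuous here. For a prescribed zero pattern, a matrix has full column rank for almost all entries exactly when its columns can be matched to distinct rows. By Hall's theorem, such a matching survives the deletion of any one row exactly when every nonempty set $B$ of columns has at least $|B|+1$ neighbors.

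Under Condition 1, each $W^l$ contains two disjoint invertible diagonal submatrices of full width. Deleting a row leaves one of them intact. ∎

### A.8 Proof of Corollary 3

Apply Lemma 2(b) to each pair of consecutive layers, using the given pure children as indicators. For such a child, $\partial_v\partial_{z_j}\log p(v\mid z_j)=s_v'(v)T_j'(z_j)$, so neither factor vanishes. Since $T_j$ is a score, Condition 3(i) extends it continuously to the closed interval. Replacing $z_j$ by $T_j(z_j)$ therefore preserves Condition 3(i).

The two pure children are now index units, and they remain so when they are themselves reparametrized. This gives Condition 3(ii). By (7), all scores are affine in the new parent coordinates. So every exponential unit is an index unit, and Condition 3(iii) is vacuous. Theorem 3 applies. ∎

## B Discussion on the Conditions

**Condition 3.** Part (i) cannot simply be dropped. Linear Gaussian networks can satisfy (ii) and (iii), yet rotating a layer of standard normal roots changes the weights without changing the observed law. The bound $|B|+1$ in Corollary 2 cannot be lowered to $|B|$ while keeping identifiability, since a latent root with a single pure child can be integrated out.

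**Affine scores.** Consider a pure measurement model with smooth positive densities and at least two indicators per latent variable. Suppose no latent variable is independent of all the others. Impose the affine derivative assumption of Li et al. (2026) whenever a single latent variable $z_j$ separates two measured groups: the scores of both groups given $z_j$ are affine in $z_j$.

Taking one group to be a single indicator gives (7) and (8) with $t=z$ and $C=\emptyset$. Steps 2 and 4 of Appendix A.2 use nothing further about the latent graph. They show that the latent vector is normal and that each indicator is linear Gaussian after reparametrization. This argument does not apply if the assumption is imposed only on selected groups, or only approximately.
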